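\documentclass{amsart}
\usepackage{amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\X{\mathbf{X}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}

\begin{document}

\title[Best $\ell_1$-approximation by sums of squares]{Best $\ell_1$-approximation by sums of squares: a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of Lasserre's theorem that every polynomial of degree at most $2d$ can be turned into an $\ell_1$-nearest sum of squares of degree at most $2d$ by increasing only its coefficients of $1,x_1^{2d},\ldots,x_n^{2d}$.
\end{abstract}

\keywords{Sums of squares; best approximation; binomial squares}
\subjclass{11E25 12D15 41A50 90C22}

\maketitle

\section{Introduction}

A representation as a sum of squares (s.o.s.) certifies that a polynomial is nonnegative, and it can be searched for by semidefinite programming. When a polynomial $f$ has no such representation, it is natural to ask for the smallest change of its coefficients that produces one. Here the change is measured in the $\ell_1$-norm.

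Even for nonnegative $f$ a change is usually needed: Blekherman \cite{blek} showed that in a fixed degree $\geq4$ and many variables, few nonnegative polynomials are s.o.s. The change can be made arbitrarily small by raising the degree, as soon as $f\geq0$ on $[-1,1]^n$. This is due to Berg, Christensen and Ressel \cite{bcr}, and Lasserre and Netzer \cite{ln} showed that a small multiple of $1+\sum_i x_i^{2d}$ suffices when $d$ is large. For fixed $2d\geq\deg f$, Lasserre \cite{best} then proved that the smallest possible change is achieved by a polynomial
\[\lambda_0^*+\sum_{i=1}^n\lambda_i^*\,x_i^{2d},\qquad \lambda^*_0,\ldots,\lambda^*_n\geq0.\]
He extended the result to truncated preorderings and quadratic modules in \cite{kmom}, and it is quoted in recent work on optimization over the hypercube \cite{dkv,gkv}.

The proof in \cite{best}, whose method is also that of \cite{kmom}, applies strong duality to two pairs of semidefinite programs. It links the two pairs by a bound on the entries of a moment matrix \cite[Lemma 1]{arch}. That bound rests in turn on an induction on the degree, a bivariate lemma and an induction on the number of variables \cite[Lemmas 4.1--4.3]{ln}. One could also deduce the result from the theorem of Hurwitz \cite{hur} and Reznick \cite{rez} that the arithmetic-geometric mean inequality has a s.o.s. certificate, through the coefficient test in Ghasemi and Marshall \cite[Corollary 2.5]{gm}. The work then lies in that theorem, which is proved in \cite{gm} by induction on the number of variables, with a separate argument for two variables.

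In this note we give a proof that uses neither duality, nor induction, nor either of these two results. Among the best approximations of $f$, take one with the {\it largest integral} over the unit cube. Any term of the error can be traded for two squared monomials by adding a single square, and this does not increase the norm of the error. By maximality the square is zero, and the theorem follows. The square is the classical one of \cite{rez} and \cite[proof of Theorem 2.1]{gm}, and de Klerk and Vera \cite[Theorem 5]{dkv} also cancel an $\ell_1$-error term by term, in the preordering of the hypercube. Our contribution is the extremal choice, which makes one square enough. The moment bound and the Hurwitz--Reznick certificate then become consequences (Example \ref{ex-mono}).

\section{Main result}

\subsection{Notation and definitions}
We write $\R[\x]_d$ for the space of real polynomials of degree at most $d$ in $\x=(x_1,\ldots,x_n)$, and $\Sigma[\x]_d\subset\R[\x]_{2d}$ for the convex cone of sums of squares of its elements. For $p=\sum_\alpha p_\alpha\x^\alpha$ put
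\[\Vert p\Vert_1:=\sum_\alpha\vert p_\alpha\vert,\qquad I(p):=\int_{[0,1]^n}p(\x)\,d\x.\]
Note that $I(q^2)>0$ for every polynomial $q\neq0$.

We set $x_0:=1$. Then a monomial of degree at most $k$ can be written in exactly one way as $x_{i_1}\cdots x_{i_k}$ with $0\leq i_1\leq\cdots\leq i_k\leq n$.

\subsection*{Gram matrices}
The cone $\Sigma[\x]_d$ is closed. This is classical, and we recall the usual argument. Let the vector $\w$ list a basis of $\R[\x]_d$ that is orthonormal for the inner product $I(pq)$. The elements of $\Sigma[\x]_d$ are the polynomials $\w^T\X\w$ with $\X$ symmetric positive semidefinite, written $\X\succeq0$, and $I(\w^T\X\w)={\rm trace}\,\X$. If $\w^T\X_k\w\to g$ with $\X_k\succeq0$, then the $\X_k$ have bounded traces. So a subsequence converges to some $\X\succeq0$, and $g=\w^T\X\w\in\Sigma[\x]_d$.

\subsection{The result}
Given $f\in\R[\x]_{2d}$, a {\it best approximation} of $f$ is a minimizer in the problem
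\begin{equation}
\label{dist}
\rho_d:=\inf\,\{\,\Vert g-f\Vert_1\::\:g\in\Sigma[\x]_d\,\}.
\end{equation}

\begin{thm}[Lasserre \cite{best}]
\label{main}
Every $f\in\R[\x]_{2d}$ has a best approximation of the form
\begin{equation}
\label{form}
g\,=\,f+\lambda_0^*+\sum_{i=1}^n\lambda_i^*\,x_i^{2d},\qquad\lambda^*_0,\ldots,\lambda^*_n\geq0.
\end{equation}
Here $\sum_{i=0}^n\lambda_i^*=\rho_d$, and $\lambda^*$ solves the semidefinite program
\begin{equation}
\label{sdp}
\min_{\lambda\geq0}\,\Big\{\,\sum_{i=0}^n\lambda_i\::\:f+\lambda_0+\sum_{i=1}^n\lambda_i\,x_i^{2d}\in\Sigma[\x]_d\,\Big\}.
\end{equation}
\end{thm}

\begin{proof}
As $\Sigma[\x]_d$ is a nonempty closed subset of a finite-dimensional space, the best approximations of $f$ form a nonempty compact set. Choose $g$ in this set with $I(g)$ maximal.

Let $c\,\x^\alpha$ be a nonzero term of $g-f$, and let $\epsilon=\pm1$ be the sign of $c$. Write
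\[\x^\alpha\,=\,\underbrace{x_{i_1}\cdots x_{i_d}}_{u}\;\underbrace{x_{i_{d+1}}\cdots x_{i_{2d}}}_{v},\qquad 0\leq i_1\leq\cdots\leq i_{2d}\leq n,\]
and consider the square
\begin{equation}
\label{square}
s\,:=\,\frac{\vert c\vert}{2}\,(u-\epsilon v)^2\,=\,\frac{\vert c\vert}{2}\,(u^2+v^2)-c\,\x^\alpha.
\end{equation}
Then $g+s\in\Sigma[\x]_d$ and
\[\Vert g+s-f\Vert_1\,\leq\,\Vert g-f-c\,\x^\alpha\Vert_1+\frac{\vert c\vert}{2}\,\Vert u^2+v^2\Vert_1\,=\,(\rho_d-\vert c\vert)+\vert c\vert\,=\,\rho_d.\]
So $g+s$ is also a best approximation. By the choice of $g$ we have $I(s)\leq0$, whence $u=\epsilon v$. This means that $c>0$ and $u=v$. The latter gives $i_{2d}=i_d\leq i_{d+1}=i_1$, so all the indices are equal. Thus every term of $g-f$ is a positive multiple of one of $x_0^{2d},\ldots,x_n^{2d}$. This is (\ref{form}), and $\sum_i\lambda_i^*=\Vert g-f\Vert_1=\rho_d$.

Finally, any $\lambda$ feasible for (\ref{sdp}) gives an element of $\Sigma[\x]_d$ at distance $\sum_i\lambda_i$ from $f$. Hence $\sum_i\lambda_i\geq\rho_d$, and $\lambda^*$ is optimal.
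\end{proof}

The last step also shows that every optimal solution of (\ref{sdp}) yields a best approximation. Moreover, the proof applies unchanged with $\Sigma[\x]_d$ replaced by any nonempty closed subset of $\R[\x]_{2d}$ that is stable under adding the squares (\ref{square}), although (\ref{sdp}) need no longer be a semidefinite program. This covers the polynomials of degree at most $2d$ that are nonnegative on a given set, and the truncated preorderings and quadratic modules of \cite{kmom} whenever they are closed.

\begin{ex}
The statement in \cite{best} speaks of ``the'' best approximation. It has to be read as in Theorem \ref{main}, because minimizers in (\ref{dist}) need not be unique, nor all of the form (\ref{form}). The following example is from \cite[\S4]{kmom}, where it is credited to a referee. Let $n=2$, $d=1$ and $f=-2x_1x_2$. Every s.o.s. $g$ satisfies $\Vert g-f\Vert_1\geq(g-f)(1,1)\geq2$, and $\Vert g-f\Vert_1=2$ for all $g=t\,(x_1-x_2)^2$ with $0\leq t\leq1$.
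\end{ex}

\begin{ex}
\label{ex-mono}
Let $d\geq1$ and $f=\pm\x^\alpha\in\R[\x]_{2d}$. Since $0\in\Sigma[\x]_d$ we have $\rho_d\leq1$, and Theorem \ref{main} gives
\[g\,=\,\sum_{i=0}^n\lambda_i^*\,x_i^{2d}\pm\x^\alpha\,\in\,\Sigma[\x]_d,\qquad\lambda^*\geq0,\quad\sum_{i=0}^n\lambda_i^*\leq1.\]
Therefore every linear functional $L$ that is nonnegative on $\Sigma[\x]_d$ satisfies
\[\vert L(\x^\alpha)\vert\,\leq\,\max_{0\leq i\leq n}L(x_i^{2d}),\]
which is the moment bound used in \cite{best}. For $f=-\x^\alpha$ we also have $g(1,\ldots,1)\leq0$. As $g$ is nonnegative, both $g$ and its gradient vanish at that point. So $\lambda_i^*=\alpha_i/(2d)$ for $i=0,\ldots,n$, where $\alpha_0:=2d-\sum_{i\geq1}\alpha_i$. We recover the fact, due to Hurwitz and Reznick, that $\sum_{i=0}^n\alpha_i\,x_i^{2d}-2d\,\x^\alpha$ is a s.o.s.
\end{ex}

\end{document}
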